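\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1. }}{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\HK}{\mathcal H_K}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Noise-Level-Free Parameter Selection for Kernel Ridge Regression across the Hilbert Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the choice of the regularization parameter of kernel ridge regression (KRR) and of general spectral algorithms. We propose a stopping rule that compares a weighted residual with a leverage-weighted sum of squared residuals. It needs no data splitting and no information on the noise. Assuming only a bounded conditional variance, we prove that it attains the optimal learning rates without logarithmic loss, also for a range of misspecified targets. For well-specified targets, polynomial eigenvalue decay and sufficient qualification, one selected parameter is optimal in every power norm weaker than the RKHS norm, including those of negative order, and in stronger norms up to a sharp endpoint. Under Bernstein noise, the factor $\log^4(8/\delta)$ in the known adaptive bound for KRR is replaced by an additive term.
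\end{abstract}
\end{frontmatter}

\section{Introduction}

Kernel ridge regression (KRR) and the other spectral algorithms \cite{gerfo} are minimax optimal when their regularization parameter is matched to the regularity of the target and the capacity of the kernel \cite{cdv,bm}. This is known in the $L^2$ norm, in the norm of the reproducing kernel Hilbert space (RKHS) and in the norms between them. It extends to misspecified targets \cite{lrrc,fs,zll} and, for KRR, to heavy-tailed noise \cite{mmmg}. Stronger norms were considered by Cox \cite{cox} under a discretization hypothesis on the design, and linear functionals by Tuo and Zou \cite{tz}. In all these results the parameter is set a priori.

Data-driven choices mostly follow hold-out, the discrepancy principle (DP) or the Lepskii principle (LP). Hold-out \cite{cy} reserves part of the sample and targets the prediction error. DP \cite{ehn} compares a residual with the noise level. Weighted residuals were used for random noise in \cite{bmathe,lumathe,cw}. Nguyen and M\"ucke \cite{nm} recently obtained optimal $L^2$ rates for general filters, even with random features, from a multi-scale weighted DP. Their theorem concerns targets in the RKHS and sub-Gaussian noise with a constant variance, which enters the rule. Jahn \cite{jahn} gave a noise-level-free DP for inverse problems with white noise.

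LP \cite{lepskii} was brought to kernel learning in \cite{dpr,lmp}. Blanchard, Math\'e and M\"ucke \cite{bmm} compared estimates in a parameter-dependent norm and adapted to all norms between $L^2$ and the RKHS norm, up to a double logarithm. Lin \cite{lin} removed this factor for KRR by comparing only successive estimates on a finely subdivided grid, and asked for a counterpart for general spectral algorithms. Related rules exist for gradient descent \cite{cl} and for random features \cite{wcw}; the latter covers some misspecified targets up to logarithmic factors. The theorems in \cite{bmm,lin,wcw} assume Bernstein-type noise and use its constants in the threshold.

The purpose of this paper is to strengthen the main theorem of \cite{lin} by a new rule, adaptive selection with leveraged residuals (ASLR). There are three gains. First, ASLR uses no noise constants, and it is optimal for heteroscedastic noise with only two moments. Second, its optimality extends beyond the interval between $L^2$ and the RKHS norm in both directions: upwards to a sharp endpoint, and downwards to norms in which the rate is parametric. Third, it applies to general spectral algorithms, which answers the question of \cite{lin}, and it loses no logarithm for misspecified targets.

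\section{Spectral Algorithms and Parameter Selection}

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, scaled so that $K(x,x)\le1$, with RKHS $(\HK,\|\cdot\|_K)$ and $K_x=K(x,\cdot)$. The sample $D=\{(x_i,y_i)\}_{i=1}^n$, $n\ge3$, is drawn independently from a distribution $\rho$. We write $f_\rho(x)=\E[y|x]$, $\varepsilon=y-f_\rho(x)$, and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. Restricting $K$ if necessary, we take $\mathcal X$ to be the support of the marginal $\rho_X$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $L_Kf=\int f(x)K_x\,d\rho_X$, with $L^2_{\rho_X}$-orthonormal eigenfunctions $\phi_j$. Then $\sum_j\mu_j\le1$ and $\{\sqrt{\mu_j}\phi_j\}$ is an orthonormal basis of $\HK$. On the closed span of the $\phi_j$ define the power norms
$$
\|f\|_\alpha^2:=\sum_j\mu_j^{-2\alpha}\langle f,\phi_j\rangle_\rho^2,\qquad\alpha\in\mathbb R.
$$
Thus $\|\cdot\|_0=\|\cdot\|_\rho$ and $\|\cdot\|_{1/2}=\|\cdot\|_K$.

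Put $S_Df=(f(x_i))_{i=1}^n$, $S_D^Tz=\frac1n\sum_iz_iK_{x_i}$, $L_{K,D}=S_D^TS_D$ on $\HK$, and $y_D=(y_i)_{i=1}^n$. A spectral algorithm with filter $g_\lambda$ is
$$
f_{D,\lambda}=g_\lambda(L_{K,D})S_D^Ty_D .
$$
Write $p_\lambda(u)=1-ug_\lambda(u)$. We require, for $u\in[0,1]$ and $\lambda\in\{1,\frac12,\frac14,\dots\}$, that
\begin{gather}
|g_\lambda(u)|\le\frac b{u+\lambda},\qquad|p_\lambda(u)|\le\frac{b\lambda}{u+\lambda},\qquad|g_\lambda(u)-g_\lambda(0)|\le\frac{b'u}{\lambda^2},\label{filter}\\
|p_\lambda(u)|\le b_\nu\Big(\frac\lambda{u+\lambda}\Big)^\nu,\label{qual}
\end{gather}
with constants $b,b',b_\nu\ge1$ and a qualification $\nu\ge1$. KRR is the case $g_\lambda(u)=(u+\lambda)^{-1}$, with $b=\nu=1$. For $m$-times iterated KRR, $p_\lambda(u)=(\lambda/(u+\lambda))^m$ and $b=\nu=m$. Gradient descent, $p_\lambda(u)=(1-u)^{1/\lambda}$, and spectral cut-off, $p_\lambda(u)=\mathbf 1_{u<\lambda}$, have $b=2$ and every finite qualification.

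We work under the following assumptions.

\begin{assumption}\label{A1}
$\E[\varepsilon^2|x]\le\sigma^2$ almost surely.
\end{assumption}

The conditional variance may depend on $x$, and higher moments may be infinite. Assumption \ref{A1} follows, with $\sigma=\gamma$, from the Bernstein condition used in \cite{lin}:
\begin{equation}\label{bern}
\E\big[e^{|\varepsilon|/M}-|\varepsilon|/M-1\,\big|\,x\big]\le\gamma^2/(2M^2).
\end{equation}

\begin{assumption}\label{A2}
$f_\rho=L_K^rh_\rho$ with $r>0$ and $\|h_\rho\|_\rho\le R$.
\end{assumption}

In the misspecified case $r<1/2$, the target may be unbounded. Capacity is measured by the effective dimension $\N(\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$.

\begin{assumption}\label{A3}
$\N(\lambda)\le C_0\lambda^{-s}$ for all $\lambda>0$, where $0<s\le1$ and $C_0\ge1$.
\end{assumption}

For norms stronger than $\|\cdot\|_K$, and only for them, we also use
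\begin{equation}\label{LB}
\N(\lambda)\ge c_0\lambda^{-s},\qquad0<\lambda\le1,
\end{equation}
with $c_0>0$. Both capacity bounds hold if $\mu_j\asymp j^{-1/s}$ with $s<1$.

Our benchmark is the following result \cite[Theorem 3.3]{lin}, which is quoted for comparison only.

\begin{lemma}\label{Lem:Lin}
Let \eqref{bern} and Assumptions \ref{A2} and \ref{A3} hold with $\frac12\le r\le1$, and let $\delta\in(0,1)$. The rule of \cite{lin} computes from $D,M,\gamma,\delta$ a parameter $\hat\lambda_{uni}$ for KRR such that, with confidence $1-\delta$,
$$
\|f_{D,\hat\lambda_{uni}}-f_\rho\|_\alpha\le Cn^{-\frac{r-\alpha}{2r+s}}\log^4\frac8\delta,\qquad\alpha\in\{0,\tfrac12\}.
$$
\end{lemma}

Lemma \ref{Lem:Lin} leaves open whether light tails and known noise constants are needed, and for which other norms, targets and filters one parameter can be optimal. We turn to these questions.

\section{Adaptive Parameter Selection with Leveraged Residuals}

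Let $A=\frac1n(K(x_i,x_j))_{i,j=1}^n$ and $H_\lambda=A(A+\lambda I)^{-1}$. The diagonal entries of $H_\lambda$ are the leverage scores, and their sum is the empirical effective dimension $\N_D(\lambda)$. Define the residual vector and its image in $\HK$ by
$$
z_\lambda:=y_D-S_Df_{D,\lambda}=p_\lambda(A)y_D,\qquad G_\lambda:=S_D^Tz_\lambda .
$$
For a fixed $\beta\in[0,\frac12]$, put
\begin{equation}\label{T}
T_\lambda:=\lambda^{-\beta}\|(L_{K,D}+\lambda I)^{\beta-\frac12}G_\lambda\|_K=\Big(\frac1nz_\lambda^TH_\lambda(I+A/\lambda)^{2\beta}z_\lambda\Big)^{1/2}.
\end{equation}
This is a weighted discrepancy of the kind used in \cite{bmathe,lumathe,cw,nm}. For KRR and $\beta=0$ it equals $\lambda\|(L_{K,D}+\lambda I)^{1/2}\partial_\lambda f_{D,\lambda}\|_K$, the infinitesimal form of the successive difference in \cite{lin}. The next proposition shows that it controls successive differences for every filter, already on a dyadic grid.

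\begin{proposition}\label{Prop:diff}
For dyadic $\lambda,\lambda'\le1/2$ and any $\tau\ge\lambda$,
\begin{gather}
f_{D,\lambda'}-f_{D,\lambda}=g_{\lambda'}(L_{K,D})G_\lambda-g_\lambda(L_{K,D})G_{\lambda'},\label{identity}\\
\|(L_{K,D}+\tau I)^{-1/2}G_\lambda\|_K\le(\lambda/\tau)^\beta T_\lambda,\label{coarse}\\
\|(L_{K,D}+\lambda I)^{1/2}(f_{D,2\lambda}-f_{D,\lambda})\|_K\le b(T_\lambda+\sqrt2\,T_{2\lambda}).\label{neighbor}
\end{gather}
\end{proposition}

It remains to find a threshold that involves no noise constant. The noise enters $nT_\lambda^2$ through the bound $b^2\sum_{i,j}(H_\lambda)_{ij}\varepsilon_i\varepsilon_j$. The off-diagonal part of this sum has size $\sigma^2\sqrt{\N_D(\lambda)}$ under Assumption \ref{A1} alone. Whatever $\sigma$ is, it is therefore dominated by $\N_D(\lambda)+\ell$ once $\ell$ is large. The diagonal part can be estimated by squared residuals, as in White's covariance estimator \cite{white}. This leads to our rule, whose scanning order is taken from \cite{lin}. A slowly growing floor for the effective dimension also appears in \cite{nm}.

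\begin{definition}[Adaptive selection with leveraged residuals (ASLR)]\label{Def}
For $\delta\in(0,1]$, let $\ell:=\log^2n+\log^3(1/\delta)$,
$$
\Lambda:=\big\{2^{-k}:\ k\in\mathbb N,\ \ell/n\le2^{-k}\le2^{-\sqrt{\log n}}\big\},
$$
and
$$
W_\lambda^2:=\frac1n\Big(\ell+\sum_{i=1}^n(H_\lambda)_{ii}\,(1+z_{\lambda,i}^2)\Big).
$$
Run through $\Lambda$ in increasing order and stop at the first violation of
\begin{equation}\label{test}
T_\lambda\le4b\,W_\lambda .
\end{equation}
Let $\hat\lambda$ be the last value accepted, or $\min\Lambda$ if the first test fails. The output is $\hat f:=f_{D,\hat\lambda}$, and $\hat f:=0$ if $\Lambda$ is empty.
\end{definition}

ASLR needs at most $\log_2n$ fits. With the default $\delta=1$, it uses no confidence level either. The exponent $\beta$ only serves to reach norms weaker than $L^2$; for all other purposes $\beta=0$ suffices. Define
$$
\mathcal E_n(\alpha):=\begin{cases}
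n^{-(r-\alpha)/(2r+s)},&\alpha>-s/2,\\
\sqrt{(\log n)/n},&\alpha=-s/2,\\
n^{-1/2},&\alpha<-s/2.
\end{cases}
$$
In the upper bounds below, constants depend only on $\alpha$, $\beta$, the filter constants and the numbers appearing in the assumptions in force. Our main theorem is the following.

\begin{theorem}\label{Thm:main}
Let Assumptions \ref{A1}--\ref{A3} hold with $2r+s>1$ and $r+\beta\le\nu$, and run ASLR with $\delta=1$. Let $\alpha$ satisfy one of the conditions
\begin{itemize}
\item[(a)] $0\le\alpha\le\min\{r,\frac12\}$;
\item[(b)] $\frac12<\alpha\le r$, $\alpha<1-\frac s2$, and \eqref{LB} holds;
\item[(c)] $\alpha<0$, $r\ge\frac12$, and $\beta>\min\{-\alpha,\frac s2\}$.
\end{itemize}
Then for every $\eta\in(0,1)$, with confidence at least $1-\eta-C(\log n)^{-\min\{r,1\}}$,
$$
\|\hat f-f_\rho\|_\alpha\le C\eta^{-1}\mathcal E_n(\alpha).
$$
\end{theorem}

The estimate $\hat f$ does not depend on $\alpha$. For KRR with $\beta=0$, parts (a) and (b) cover $\frac{1-s}2<r\le1$, and for KRR with $\beta>0$ part (c) covers $\frac12\le r\le1-\beta$. If $\beta=\frac12$, $r\ge\frac12$ and $\mu_j\asymp j^{-1/s}$, the three parts together give the whole half-line
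$$
\alpha\le r,\qquad\alpha<1-s/2 .
$$
This holds for twice-iterated KRR when $r\le\frac32$, and for gradient descent and spectral cut-off with no upper bound on $r$.

Under Bernstein noise the rule gives exponential confidence, still without using $M$ or $\gamma$.

\begin{theorem}\label{Thm:bern}
Let \eqref{bern} and Assumptions \ref{A2} and \ref{A3} hold with $\frac12\le r\le\nu-\beta$, and run ASLR with $\delta\in(0,1)$. With confidence at least $1-\delta$, for all $\alpha\in[0,\frac12]$,
$$
\|\hat f-f_\rho\|_\alpha\le C\Big(n^{-\frac{2r}{2r+s}}+\frac{\log^4(1/\delta)}n\Big)^{\frac{r-\alpha}{2r}}.
$$
\end{theorem}

For KRR with $\beta=0$, this implies both bounds of Lemma \ref{Lem:Lin} with $\log^2(8/\delta)$ in place of $\log^4(8/\delta)$. The dependence on $\delta$ disappears altogether when $\log^4(1/\delta)\le n^{s/(2r+s)}$.

The parametric rate in part (c) is a plug-in property in the sense of Bickel and Ritov \cite{br}. Smooth functionals of $\hat f$ even have a centered normal limit, with no undersmoothing.

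\begin{corollary}\label{Cor}
In the setting of Theorem \ref{Thm:main}, fix $\rho$ and suppose $r>\frac12$ and $\beta>\frac s2$. If $\|\chi\|_a<\infty$ for some $a>\frac s2$, then $\sqrt n\langle\hat f-f_\rho,\chi\rangle_\rho$ converges in law to $N(0,\E[\varepsilon^2\chi(x)^2])$.
\end{corollary}

Finally, the rates, the endpoint $1-s/2$ and the threshold $2r+s=1$ cannot be improved.

\begin{proposition}\label{Prop:sharp}
Let $0<s<1$.
\begin{itemize}
\item[(i)] Suppose $\mu_j\asymp j^{-1/s}$, the noise is $N(0,\sigma^2)$ independently of $x$, and $\alpha\le r$. There is $c>0$ such that every estimator $\tilde f$ has $\|\tilde f-f_\rho\|_\alpha\ge c\,\mathcal E_n(\alpha)$ with probability at least $1/7$ for some $f_\rho$ satisfying Assumption \ref{A2}.
\item[(ii)] There are $K,\rho_X$ with $\mu_j\asymp j^{-1/s}$ such that $\|f\|_\alpha=\infty$ for every $\alpha\ge1-s/2$ and every nonzero finite expansion $f=\sum_ic_iK_{x_i}$.
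\item[(iii)] Let $0\le\alpha<r$ and $C_0\ge2$. For a suitable kernel, every estimator has $\|\tilde f-f_\rho\|_\alpha\ge Rn^{-(r-\alpha)}$ with probability at least $1/8$ for some $\rho$, depending on $n$, that satisfies Assumptions \ref{A1}--\ref{A3}. Hence the uniform bound of Theorem \ref{Thm:main} is impossible when $2r+s<1$.
\end{itemize}
\end{proposition}

We do not treat negative norms for misspecified targets, or part (b) without \eqref{LB}. The numerical constants of the rule have not been optimized.

\section{Proofs}

Abbreviate $L=L_K$, $L_D=L_{K,D}$, $f_\lambda=f_{D,\lambda}$, $e_\lambda=f_\lambda-f_\rho$ and $\hat e=\hat f-f_\rho$. Constants hidden in $\lesssim$, and the threshold $n_0$ implicit in ``large $n$'', depend only on the quantities listed before Theorem \ref{Thm:main}; they never depend on $\delta$. Let $P_{\ge\lambda}$ be the projection onto the span of $\{\phi_j:\mu_j\ge\lambda\}$, and $P_{<\lambda}f=f-P_{\ge\lambda}f$. With $\|z\|_n^2=\frac1n\sum_iz_i^2$, we have for bounded $\psi$, $z\in\mathbb R^n$ and $f\in\HK$
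$$
\|\psi(L_D)S_D^Tz\|_K=\|A^{1/2}\psi(A)z\|_n,\qquad\|\psi(A)S_Df\|_n=\|L_D^{1/2}\psi(L_D)f\|_K .
$$
Put $\varepsilon_D=(\varepsilon_i)_{i=1}^n$ and $\zeta=S_D^T\varepsilon_D$. If $r\ge\frac12$, then $\|f_\rho\|_K\le R$ and
\begin{equation}\label{G}
e_\lambda=g_\lambda(L_D)\zeta-p_\lambda(L_D)f_\rho,\qquad G_\lambda=\zeta-L_De_\lambda .
\end{equation}
If $t_\psi:=\E\|\psi(L)K_x\|_K^2=\sum_j\mu_j\psi(\mu_j)^2$ is finite, where $\psi$ may be unbounded, independence gives
\begin{equation}\label{moments}
\E\|\psi(L)\zeta\|_K^2\le\sigma^2t_\psi/n,\qquad\E\|\psi(L)(L-L_D)\|_{HS}^2\le t_\psi/n .
\end{equation}

Besides the scalar Bernstein and bounded differences inequalities, we use three known results.
\begin{itemize}
\item[(K1)] \cite[Theorem 7.7.1]{tropp}. Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le\kappa$ and $\sum_i\E X_i^2\preceq V$. For $t\ge\|V\|^{1/2}+\kappa/3$,
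$$
\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le8\frac{{\rm Tr}\,V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+\kappa t/3}\Big).
$$
\item[(K2)] \cite[Proposition 1.1]{gss}. Let $X$ have independent centered coordinates with $\E e^{|X_i|/M'}\le2$, and let $Q$ be symmetric. With $c=c(M')>0$, for all $t>0$,
$$
\mathbb P(|X^TQX-\E X^TQX|\ge t)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|Q\|_{HS}^2},\sqrt{\frac t{\|Q\|}}\Big\}\Big).
$$
\item[(K3)] For positive operators, $\|B_1^aB_2^a\|\le\|B_1B_2\|^a$ if $0\le a\le1$ (the Cordes inequality). If $\|B_1\|,\|B_2\|\le1$ and $a\ge1$, then $\|B_1^a-B_2^a\|_{HS}\le a\|B_1-B_2\|_{HS}$, since Lipschitz functions keep their constant in the Hilbert--Schmidt norm. See \cite{bhatia,lrrc}.
\end{itemize}

Define
\begin{gather*}
v_\lambda^2=\frac{\N(\lambda)+\ell}n,\qquad F_\lambda^2=\frac{\N_D(\lambda)+\ell}n,\qquad U_\lambda^2=F_\lambda^2+\frac1n\sum_i(H_\lambda)_{ii}\varepsilon_i^2,\\
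Z_\lambda=\|H_\lambda^{1/2}\varepsilon_D\|_n=\|(L_D+\lambda)^{-1/2}\zeta\|_K,\qquad\xi_\lambda=U_\lambda/F_\lambda\ge1 .
\end{gather*}
Conditioning on the inputs shows that
\begin{equation}\label{xi}
\E\xi_\lambda^2\le1+\sigma^2 .
\end{equation}
With $\lambda_\flat=\ell^{3/4}/n$, let $\Omega$ be the event on which
\begin{gather}
\tfrac12(L+\lambda)\preceq L_D+\lambda\preceq\tfrac32(L+\lambda)\quad\text{for all }\lambda\ge\lambda_\flat,\label{O1}\\
\|L-L_D\|_{HS}\le\sqrt{\ell/n},\label{O2}\\
v_\lambda^2/3\le F_\lambda^2\le3v_\lambda^2\quad\text{for all }\lambda\in\Lambda,\label{O3}\\
Z_\lambda\le U_\lambda\quad\text{for all }\lambda\in\Lambda,\label{O4}\\
\|S_DP_{<\lambda_\flat}f_\rho\|_n\le R(\ell/n)^r\quad\text{(required only if $r<\tfrac12$)}.\label{O5}
\end{gather}

\begin{lemma}\label{Lem:event}
Let $n$ be large. Under Assumptions \ref{A1} and \ref{A2}, $\mathbb P(\Omega^c)\lesssim(\log n)^{-\min\{r,1\}}$. If moreover \eqref{bern} holds, $r\ge\frac12$ and $\delta<1$, then with confidence $1-\delta$ the event $\Omega$ occurs and $\xi_\lambda^2\le2+\gamma^2$ for all $\lambda\in\Lambda$.
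\end{lemma}

\begin{proof}
Put $m=\ell^{3/4}$. Let $u_i$ be the projection of $(L+\lambda_\flat)^{-1/2}K_{x_i}$ onto the first $J$ eigenfunctions, and $X_i=\frac1n(u_i\otimes u_i-\E\,u_i\otimes u_i)$. Then $\|X_i\|\le1/m$ and $\sum_i\E X_i^2\preceq m^{-1}{\rm diag}(\mu_j/(\mu_j+\lambda_\flat))_{j\le J}$. Raising the first diagonal entry to $1/m$ gives a matrix $V$ with $\|V\|=1/m$ and ${\rm Tr}\,V/\|V\|\le1+n$. Apply (K1) with $t=\frac12$ and let $J$ increase. Outside an event of probability $8(1+n)e^{-3m/28}$, we get $\pm(L_D-L)\preceq\frac12(L+\lambda_\flat)$, and hence \eqref{O1}.

The variable $\|L-L_D\|_{HS}$ has mean at most $n^{-1/2}$ and differences bounded by $2/n$. So \eqref{O2} fails with probability at most $e^{-\ell/8}$.

For $\lambda\in\Lambda$, the variable $\tilde{\N}={\rm Tr}[(L+\lambda)^{-1}L_D]$ has mean $\N(\lambda)$ and is a sum of independent terms in $[0,1]$. By Bernstein's inequality, $|\tilde{\N}-\N(\lambda)|\le(\N(\lambda)+\ell)/2$ except with probability $2e^{-3\ell/28}$. Since \eqref{O1} implies $\frac23\tilde{\N}\le\N_D(\lambda)\le2\tilde{\N}$, this gives \eqref{O3}. As $\ell\ge\log^2n$, the total failure probability of \eqref{O1}--\eqref{O3} is at most $e^{-\sqrt\ell}$ for large $n$.

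Inequality \eqref{O4} says that $\sum_{i\ne j}(H_\lambda)_{ij}\varepsilon_i\varepsilon_j\le\N_D(\lambda)+\ell$. Given the inputs, the second moment of the left side is
$$
2\sum_{i\ne j}(H_\lambda)_{ij}^2\,\E[\varepsilon_i^2|x_i]\,\E[\varepsilon_j^2|x_j]\le2\sigma^4\N_D(\lambda).
$$
By Chebyshev's inequality, \eqref{O4} fails with probability at most $|\Lambda|\sigma^4/(2\ell)\lesssim1/\log n$. Since $\|P_{<\lambda_\flat}f_\rho\|_\rho\le R\lambda_\flat^r$, Markov's inequality shows that \eqref{O5} fails with probability at most $\ell^{-r/2}\le(\log n)^{-r}$. This proves the first claim.

Under \eqref{bern}, $\E[e^{|\varepsilon|/M}|x]\le e^{\gamma/M}$. By Jensen's inequality, (K2) therefore applies conditionally on the inputs with $M'=\max\{M,2\gamma\}$. The diagonal and off-diagonal parts of $H_\lambda$ both have norm at most $1$ and squared Hilbert--Schmidt norm at most $\N_D(\lambda)$. Taking $t=\N_D(\lambda)+\ell$ for each gives \eqref{O4} and $\xi_\lambda^2\le2+\gamma^2$ on all of $\Lambda$, except with probability $4|\Lambda|e^{-c\sqrt\ell}$. Now $2\sqrt\ell\ge\log n+\log^{3/2}(1/\delta)$, and $\exp(-c'\log^{3/2}(1/\delta))\lesssim\delta$ for each fixed $c'>0$. Hence the total failure probability is at most $\delta$ for large $n$.
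\end{proof}

The proposition on successive estimates is deterministic.

\begin{proof}[Proof of Proposition \ref{Prop:diff}]
Identity \eqref{identity} follows from $G_\lambda=p_\lambda(L_D)S_D^Ty_D$ and $g_{\lambda'}p_\lambda-g_\lambda p_{\lambda'}=g_{\lambda'}-g_\lambda$. Inequality \eqref{coarse} follows from $(u+\tau)^{-1/2}\le\tau^{-\beta}(u+\lambda)^{\beta-1/2}$. By \eqref{identity} and \eqref{filter}, the left side of \eqref{neighbor} is at most
$$
b\|(L_D+\lambda)^{-1/2}G_\lambda\|_K+\sqrt2\,b\|(L_D+2\lambda)^{-1/2}G_{2\lambda}\|_K,
$$
and \eqref{coarse} finishes the proof.
\end{proof}

The theorems require five further lemmas. In all of them, $n$ is large, Assumptions \ref{A1}--\ref{A3} hold with $2r+s>1$ and $r+\beta\le\nu$, and
\begin{equation}\label{standing}
\text{either}\quad\delta=1,\qquad\text{or}\quad r\ge\tfrac12\ \text{ and }\ \log^4(1/\delta)\le n .
\end{equation}
Then $\bar\lambda:=(n^{-2r/(2r+s)}+\ell\log^2n/n)^{1/(2r)}$ lies between $\ell/n$ and a fixed negative power of $n$. Let $\lambda_*$ be the smallest element of $\Lambda$ with $\lambda_*\ge\bar\lambda$. We have $\lambda_*<2\bar\lambda$, $2\lambda_*\in\Lambda$ and
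\begin{equation}\label{star}
\lambda_*^{-s}/n\le\lambda_*^{2r},\qquad\ell\log^2n/n\le\lambda_*^{2r}.
\end{equation}
If $\delta=1$, then $\lambda_*\asymp n^{-1/(2r+s)}$.

Assumption \ref{A3} is only an upper bound, so bias and noise may balance far below $\lambda_*$. Put $C_1=\max\{\sqrt{C_0},4bR,(2+r)b_\nu R\}$. Let $\lambda_0$ be the largest $\lambda\in\Lambda$ with
\begin{equation}\label{balance}
3C_1^2\lambda^{2r}\le v_\lambda^2,
\end{equation}
and let $\lambda_0=\min\Lambda$ if there is none. This number is deterministic. By \eqref{star}, condition \eqref{balance} fails for $\lambda>\lambda_*$. It also fails at $2\lambda_0$, and $v_\lambda^2\le2v_{2\lambda}^2$. Therefore
\begin{equation}\label{zero}
\lambda_0\le\lambda_*,\qquad\sqrt{\ell/n}\le v_{\lambda_0}\lesssim\lambda_0^r .
\end{equation}

The first lemma bounds the empirical bias $B_\lambda:=\|(I+A/\lambda)^\beta p_\lambda(A)S_Df_\rho\|_n$.

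\begin{lemma}\label{Lem:bias}
On $\Omega$, $B_\lambda\le C_1\max\{\lambda,\lambda_0\}^r$ for all $\lambda\in\Lambda$. Moreover,
\begin{align}
\|(L_D+\lambda_0)^{-a}L^a\|&\le2+r&&\text{if }0\le a\le r-\tfrac12,\label{power}\\
\|S_DP_{<\lambda}f_\rho\|_n&\le3R\lambda^r&&\text{if }r<\tfrac12,\ \lambda\in\Lambda.\label{tail}
\end{align}
\end{lemma}

\begin{proof}
For $a\le\frac12$, \eqref{power} follows from \eqref{O1} and the Cordes inequality. If $a>\frac12$, then $r>\max\{1,r-\frac12\}$. Since $\lambda_0\le\lambda_*\to0$, \eqref{O2} and \eqref{zero} give $\|L-L_D\|_{HS}\le\lambda_0^{\max\{1,r-1/2\}}$ for large $n$. Thus $\|(L_D+\lambda_0)^{-1}L\|\le2$, and the Cordes inequality settles $a\le1$. For $a>1$, write $L^a=L_D^a+(L^a-L_D^a)$ and use (K3) to get the bound $1+a$.

Let $r\ge\frac12$. Then $f_\rho=L^{r-1/2}h$ with $\|h\|_K\le R$. Using \eqref{qual} with the exponent $r+\beta\le\nu$, we get
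$$
B_\lambda\le b_\nu\lambda^r\|(L_D+\lambda)^{1/2-r}f_\rho\|_K .
$$
By \eqref{power}, the right side is at most $C_1\lambda^r$ for $\lambda\ge\lambda_0$. It is nondecreasing in $\lambda$, which covers $\lambda<\lambda_0$.

Let $r<\frac12$. The function $f=(P_{\ge\lambda_\flat}-P_{\ge\lambda})f_\rho$ satisfies $\lambda_\flat\|f\|_K^2\le\|f\|_\rho^2\le R^2\lambda^{2r}$. Hence \eqref{O1} gives $\|S_Df\|_n^2\le3R^2\lambda^{2r}$. Adding \eqref{O5} proves \eqref{tail}. Finally, $\|P_{\ge\lambda}f_\rho\|_K\le R\lambda^{r-1/2}$, so \eqref{filter} and $\beta\le\frac12$ yield
$$
B_\lambda\le b\lambda^{1/2}\|P_{\ge\lambda}f_\rho\|_K+b\|S_DP_{<\lambda}f_\rho\|_n\le4bR\lambda^r .
$$
The lemma follows.
\end{proof}

From now on, sums over $\lambda$ run over $\lambda\in\Lambda$ with $\lambda\ge\lambda_0$. For these $\lambda$, put
$$
w_\lambda:=\lambda_0^r\quad\text{if }\lambda\le\lambda_*,\qquad w_\lambda:=\sqrt{(\lambda^{-s}+\ell)/n}\quad\text{if }\lambda>\lambda_* .
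$$
The second lemma shows that the estimated threshold is neither too small nor too large.

\begin{lemma}\label{Lem:stop}
On $\Omega$, $\hat\lambda\ge\lambda_0$, and $Z_\lambda+T_\lambda\lesssim\xi_\lambda w_\lambda$ for all $\lambda\in\Lambda\cap[\lambda_0,\hat\lambda]$.
\end{lemma}

\begin{proof}
Let $\lambda\in\Lambda$. From \eqref{T}, \eqref{filter} and \eqref{O4},
\begin{equation}\label{TU}
T_\lambda\le bZ_\lambda+B_\lambda\le bU_\lambda+B_\lambda .
\end{equation}
Likewise, $z_\lambda-\varepsilon_D=-Ag_\lambda(A)\varepsilon_D+p_\lambda(A)S_Df_\rho$ and $|ug_\lambda(u)|\le b\sqrt{u/(u+\lambda)}$ give $\|z_\lambda-\varepsilon_D\|_n\le bU_\lambda+B_\lambda$. Since $(H_\lambda)_{ii}\le A_{ii}/\lambda\le1/(n\lambda)$, the triangle inequality yields
\begin{equation}\label{WU}
|W_\lambda-U_\lambda|\le(n\lambda)^{-1/2}(bU_\lambda+B_\lambda).
\end{equation}
For large $n$ we have $n\lambda\ge\ell\ge4b^2$. So \eqref{WU} implies $U_\lambda\le2W_\lambda+B_\lambda/b$, and \eqref{TU} gives $T_\lambda\le2bW_\lambda+2B_\lambda$.

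If $\lambda_0$ satisfies \eqref{balance}, then for $\lambda\le\lambda_0$, Lemma \ref{Lem:bias} and \eqref{O3} give
$$
B_\lambda\le C_1\lambda_0^r\le v_{\lambda_0}/\sqrt3\le v_\lambda/\sqrt3\le F_\lambda\le W_\lambda .
$$
All these $\lambda$ pass \eqref{test}, so $\hat\lambda\ge\lambda_0$. Otherwise $\lambda_0=\min\Lambda\le\hat\lambda$.

Now let $\lambda\ge\lambda_0$. By \eqref{zero} and Assumption \ref{A3}, $v_\lambda\lesssim w_\lambda$, so $Z_\lambda\le U_\lambda\lesssim\xi_\lambda w_\lambda$. We claim that $n^{-1/2}\lambda^{r-1/2}\lesssim w_\lambda$. For $\lambda>\lambda_*$, this follows from $r-\frac12>-\frac s2$. For $\lambda\le\lambda_*$, the left side is at most $n^{-1/2}\max\{1,\lambda_0^{r-1/2}\}\lesssim\lambda_0^r$, by \eqref{zero} and $n\lambda_0\ge1$. Hence \eqref{WU} and Lemma \ref{Lem:bias} give $W_\lambda\lesssim\xi_\lambda w_\lambda$. The bound on $T_\lambda$ follows from \eqref{test} if $\lambda_0<\lambda\le\hat\lambda$, and from \eqref{TU} if $\lambda=\lambda_0$.
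\end{proof}

The third lemma sums successive differences as in \cite{lin}, in the varying norm of \cite{bmm}. Put
$$
\Xi_\alpha:=\sum_\lambda\lambda^{-\alpha}\xi_\lambda w_\lambda .
$$
The $\xi_\lambda$ enter through this weighted sum, not through their maximum. This is why two moments suffice and no logarithm is lost.

\begin{lemma}\label{Lem:middle}
Let $0\le\alpha\le\min\{r,\frac12\}$. On $\Omega$, for all $\tau\in\Lambda\cap[\lambda_0,\hat\lambda]$,
\begin{equation}\label{middle}
\|e_\tau\|_\alpha\lesssim\Xi_\alpha,\qquad\|\hat f-f_\tau\|_\rho\lesssim\sum_{\lambda\ge\tau}\xi_\lambda w_\lambda .
\end{equation}
Furthermore, $\sum_\lambda\lambda^{-\alpha}w_\lambda\lesssim\lambda_*^{r-\alpha}$ and $(\E\Xi_\alpha^2)^{1/2}\lesssim\lambda_*^{r-\alpha}$. The constants do not depend on $\alpha$.
\end{lemma}

\begin{proof}
For $f\in\HK$ and $\lambda\in\Lambda$, \eqref{O1} implies
\begin{equation}\label{transfer}
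\|f\|_\alpha=\|L^{1/2-\alpha}f\|_K\le\sqrt2\,\lambda^{-\alpha}\|(L_D+\lambda)^{1/2}f\|_K .
\end{equation}
Let $f^\circ=f_\rho$ if $r\ge\frac12$, and $f^\circ=P_{\ge\lambda_0}f_\rho$ otherwise. Then $\|f^\circ-f_\rho\|_\alpha\le R\lambda_0^{r-\alpha}$ and
$$
f_{\lambda_0}-f^\circ=g_{\lambda_0}(L_D)S_D^T\big(\varepsilon_D+S_D(f_\rho-f^\circ)\big)-p_{\lambda_0}(L_D)f^\circ .
$$
Apply $(L_D+\lambda_0)^{1/2}$ and take $K$-norms. The first term contributes at most $b(Z_{\lambda_0}+3R\lambda_0^r)$, by \eqref{filter} and \eqref{tail}. The second contributes at most $C_1\lambda_0^r$: use \eqref{qual} and \eqref{power} if $r\ge\frac12$, and $\|f^\circ\|_K\le R\lambda_0^{r-1/2}$ otherwise. So \eqref{transfer} gives $\|e_{\lambda_0}\|_\alpha\lesssim\lambda_0^{-\alpha}\xi_{\lambda_0}w_{\lambda_0}$.

For grid points $\lambda_0\le\lambda<\hat\lambda$, \eqref{transfer}, \eqref{neighbor} and Lemma \ref{Lem:stop} give
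$$
\|f_{2\lambda}-f_\lambda\|_\alpha\lesssim\lambda^{-\alpha}(\xi_\lambda w_\lambda+\xi_{2\lambda}w_{2\lambda}).
$$
Summing proves both parts of \eqref{middle}.

For $\lambda\le\lambda_*$ we have $\lambda^{-\alpha}w_\lambda\le\lambda_*^{r-\alpha}(\lambda_0/\lambda)^r$, and these terms sum geometrically. By \eqref{star},
$$
\sum_{\lambda>\lambda_*}\lambda^{-\alpha}w_\lambda\lesssim\lambda_*^{-\alpha}\Big(\sqrt{\lambda_*^{-s}/n}+|\Lambda|\sqrt{\ell/n}\Big)\lesssim\lambda_*^{r-\alpha}.
$$
Minkowski's inequality and \eqref{xi} give the bound on $\E\Xi_\alpha^2$.
\end{proof}

For $\alpha>\frac12$, inequality \eqref{transfer} fails. We instead split $\hat e$ into an explicit part and a part in the range of $L_D$.

\begin{lemma}\label{Lem:strong}
If $\delta=1$ and condition (b) holds, then $\E[\|\hat e\|_\alpha\mathbf 1_\Omega]\lesssim\mathcal E_n(\alpha)$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_0$ and work on $\Omega$. By \eqref{LB} and \eqref{zero}, $\lambda^{-s}/n\lesssim\lambda^{2r}$, so $\lambda\asymp\lambda_*$. Since $\|P_{\ge\lambda}\hat e\|_\alpha\le\lambda^{-\alpha}\|\hat e\|_\rho$, Lemma \ref{Lem:middle} leaves only $P_{<\lambda}\hat e$ to be estimated.

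Let $g,p,\hat g$ denote $g_\lambda(L_D),p_\lambda(L_D),g_{\hat\lambda}(L_D)$. Combining \eqref{identity} with \eqref{G} gives
$$
\hat e=\hat g\zeta-pf_\rho-L_D(\hat ge_\lambda-g\hat e).
$$
Write $g_{\hat\lambda}(u)=g_{\hat\lambda}(0)+uq(u)$ with $q(0)=0$. The third bound in \eqref{filter} for $u\le\hat\lambda$, and the first for $u>\hat\lambda$, show that
$$
|q(u)|\lesssim\hat\lambda^{-1}(u+\hat\lambda)^{-1}\le\lambda^{-1}(u+\lambda)^{-1}.
$$
Put $h=L^{-1}P_{\ge\lambda}f_\rho$, which is deterministic, and
$$
d=f_\rho-L_Dh=P_{<\lambda}f_\rho+(L-L_D)h .
$$
Then $pf_\rho=d+L_D(ph-gd)$, and substitution yields
\begin{equation}\label{repr}
\hat e=g_{\hat\lambda}(0)\zeta-P_{<\lambda}f_\rho+L\omega+(L_D-L)(h+\omega),
\end{equation}
where $\omega=q(L_D)\zeta+gd-ph-\hat ge_\lambda+g\hat e$.

We bound the terms of $\omega$. By Lemmas \ref{Lem:stop} and \ref{Lem:middle},
$$
\|q(L_D)\zeta\|_K+\|\hat ge_\lambda\|_K+\|g\hat e\|_K\lesssim\lambda^{-3/2}Z_\lambda+\lambda^{-1}\Xi_{1/2}\lesssim\lambda^{-1}\Xi_{1/2}.
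$$
Next, $\|gd\|_K\le b\|d\|_K/\lambda$, where $\|P_{<\lambda}f_\rho\|_K\le R\lambda^{r-1/2}$ and
$$
\E\|(L-L_D)h\|_K^2\le\|h\|_\rho^2/n\le R^2/(n\lambda)\lesssim\lambda^{2r-1}.
$$
Finally, $\|ph\|_K\lesssim\lambda^{r-3/2}$. For $r\le\frac32$, this follows from $\|h\|_K\le R\lambda^{r-3/2}$. For $r>\frac32$, write $h=L^{r-3/2}h'$ with $\|h'\|_K\le R$ and use \eqref{qual} and \eqref{power}. Altogether,
\begin{equation}\label{omega}
\E[\|\omega\|_K^2\mathbf 1_\Omega]\lesssim\lambda^{2r-3}\le\lambda^{-2},\qquad\|h\|_K\le R/\lambda .
\end{equation}

Take $\psi(u)=u^{1/2-\alpha}\mathbf 1_{0<u<\lambda}$, so that $\|\psi(L)f\|_K=\|P_{<\lambda}f\|_\alpha$. At most $2\N(\tau)\le2C_0\tau^{-s}$ eigenvalues are greater than or equal to $\tau$. Since $2-2\alpha>s$, summing over dyadic blocks gives
$$
\frac{t_\psi}n=\frac1n\sum_{\mu_j<\lambda}\mu_j^{2-2\alpha}\lesssim\frac{\lambda^{2-2\alpha-s}}n\lesssim\lambda^{2(1+r-\alpha)}.
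$$
Apply $\psi(L)$ to \eqref{repr}. By \eqref{moments}, \eqref{omega}, $|g_{\hat\lambda}(0)|\le b/\lambda$ and the Cauchy--Schwarz inequality, the four terms give
$$
\E[\|P_{<\lambda}\hat e\|_\alpha\mathbf 1_\Omega]\lesssim\lambda^{-1}\lambda^{1+r-\alpha}+\lambda^{r-\alpha}+\lambda^{\frac32-\alpha}\lambda^{r-\frac32}+\lambda^{1+r-\alpha}\lambda^{-1}.
$$
Each term equals $\lambda^{r-\alpha}\asymp\mathcal E_n(\alpha)$.
\end{proof}

The last lemma treats negative norms by bounding the error above each spectral level.

\begin{lemma}\label{Lem:weak}
If $\delta=1$ and condition (c) holds, then $\E[\|\hat e\|_\alpha\mathbf 1_\Omega]\lesssim\mathcal E_n(\alpha)$.
\end{lemma}

\begin{proof}
For $\lambda\in\Lambda$ we have $\ell=\log^2n\lesssim2^{s\sqrt{\log n}}\le\lambda^{-s}$. Also $\lambda_0^r\le\lambda_*^r\asymp n^{-1/2}\lambda_*^{-s/2}$. Hence
\begin{equation}\label{w}
w_\lambda\lesssim n^{-1/2}\max\{\lambda,\lambda_*\}^{-s/2}.
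\end{equation}
Set $\theta=s/2$ if $\beta>s/2$. Otherwise $-\alpha<\beta\le s/2$, and we set $\theta=(\beta-\alpha)/2\in(-\alpha,\beta)$. In both cases $0<\theta<\beta$ and $\theta\le s/2$. With $a_n=n^{-1/2}\lambda_*^{\theta-s/2}$, \eqref{w} gives $w_\lambda\lesssim a_n\lambda^{-\theta}$.

Let $\tau$ run over the dyadic numbers in $[\lambda_*,1]$. Grouping the eigenvalues into the intervals $[\tau,2\tau)$ shows that
\begin{equation}\label{blocks}
\|\hat e\|_\alpha\lesssim\lambda_*^{-\alpha}\|\hat e\|_\rho+\Big(\sum_\tau\tau^{-2\alpha}\|P_{\ge\tau}\hat e\|_\rho^2\Big)^{1/2}.
\end{equation}
Define
\begin{gather*}
Y_\tau=\sum_\lambda\min\{1,(\lambda/\tau)^\beta\}\,\xi_\lambda w_\lambda,\\
Y'_\tau=\|(L+\tau)^{-1/2}\zeta\|_K,\qquad Y''_\tau=\|(L+\tau)^{-1/2}(L-L_D)\|_{HS}.
\end{gather*}
Each has second moment $\lesssim a_n^2\tau^{-2\theta}$. For $Y_\tau$, use \eqref{xi}, Minkowski's inequality and $0<\theta<\beta$. For the other two, use \eqref{moments} with $t_\psi=\N(\tau)$, and $\tau\ge\lambda_*$.

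On $\Omega$, the number $\tau'=\min\{\tau,\hat\lambda\}$ belongs to $\Lambda\cap[\lambda_0,\hat\lambda]$. We have $\|\hat f-f_{\tau'}\|_\rho\lesssim Y_\tau$, by \eqref{middle} if $\tau'=\tau$ and trivially otherwise. By \eqref{G}, $Le_{\tau'}=\zeta-G_{\tau'}+(L-L_D)e_{\tau'}$. So \eqref{O1} and \eqref{coarse} give
$$
\|P_{\ge\tau}e_{\tau'}\|_\rho\le\sqrt2\,\|(L+\tau)^{-1/2}Le_{\tau'}\|_K\lesssim Y'_\tau+(\tau'/\tau)^\beta T_{\tau'}+Y''_\tau\|e_{\tau'}\|_K .
$$
With Lemmas \ref{Lem:stop} and \ref{Lem:middle}, we conclude that $\|P_{\ge\tau}\hat e\|_\rho\lesssim Y_\tau+Y'_\tau+Y''_\tau\,\Xi_{1/2}$. Insert this into \eqref{blocks}. The Cauchy--Schwarz inequality and $\E\Xi_{1/2}^2\lesssim1$ yield
$$
\E[\|\hat e\|_\alpha\mathbf 1_\Omega]\lesssim\lambda_*^{r-\alpha}+a_n\Big(\sum_\tau\tau^{-2(\alpha+\theta)}\Big)^{1/2}.
$$
The first term is $\lesssim\mathcal E_n(\alpha)$. If $\alpha>-\theta$, then $\alpha>-s/2$ and the second is $\lesssim n^{-1/2}\lambda_*^{-\alpha-s/2}\asymp\mathcal E_n(\alpha)$. If $\alpha\le-\theta$, then $\theta=s/2$ and $a_n=n^{-1/2}$. The sum is then $O(\log n)$ for $\alpha=-s/2$ and $O(1)$ for $\alpha<-s/2$, as required.
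\end{proof}

We can now prove the results of Section 3.

\begin{proof}[Proof of Theorem \ref{Thm:main}]
For $n\ge n_0$, Lemmas \ref{Lem:middle}, \ref{Lem:strong} and \ref{Lem:weak} give $\E[\|\hat e\|_\alpha\mathbf 1_\Omega]\lesssim\mathcal E_n(\alpha)$ in cases (a), (b) and (c), respectively. Markov's inequality and Lemma \ref{Lem:event} give the claim. For $n<n_0$, the claim is vacuous once $C$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:bern}]
First let $n\ge n_0$ and $\log^4(1/\delta)\le n$, so that \eqref{standing} holds. On the event in the second claim of Lemma \ref{Lem:event}, Lemma \ref{Lem:middle} gives $\|\hat e\|_\alpha\lesssim\lambda_*^{r-\alpha}$ for all $\alpha\in[0,\frac12]$. By Young's inequality, $\ell\log^2n\lesssim\log^8n+\log^4(1/\delta)$. Hence $\lambda_*^{2r}\lesssim n^{-2r/(2r+s)}+\log^4(1/\delta)/n$, which proves the bound.

In the remaining cases the asserted bound is at least a constant multiple of $C$. Since $\|\hat e\|_\alpha\le\|\hat f\|_K+R$, it suffices to show $\|\hat f\|_K\lesssim1$ with confidence $1-\delta$. We may assume $\Lambda\ne\emptyset$. For $\lambda\in\Lambda$, \eqref{filter} gives $\|f_\lambda\|_K\le bR+b\lambda^{-1/2}Z_\lambda$.

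If $n\ge n_0$ and $\log^4(1/\delta)>n$, then $\ell\ge n^{3/4}$. On the same event of Lemma \ref{Lem:event}, the bounds $\N(\lambda)\le1/\lambda$ and $\lambda\ge\ell/n$ give $Z_\lambda^2/\lambda\lesssim v_\lambda^2/\lambda\le n/\ell^2+1\le2$.

If $n<n_0$, then $\Lambda\ne\emptyset$ forces $\log^3(1/\delta)\le n_0$. By Markov's inequality, with confidence $1-\delta$, all $\lambda\in\Lambda$ satisfy $Z_\lambda^2/\lambda\le n\|\varepsilon_D\|_n^2\le n_0\gamma^2/\delta\lesssim1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
Put $\Delta_n(\chi)=\sqrt n\langle\hat e,\chi\rangle_\rho-n^{-1/2}\sum_i\varepsilon_i\chi(x_i)$. By the central limit theorem, it suffices to show that $\Delta_n(\chi)\to0$ in probability. For $\chi\in\HK$, \eqref{G} gives
$$
\Delta_n(\chi)=\sqrt n\,\langle(L-L_D)\hat e-G_{\hat\lambda},\chi\rangle_K .
$$
Here $\sqrt n\|L-L_D\|_{HS}$ is bounded in probability, and $\|\hat e\|_K\to0$ in probability because $r>\frac12$. On $\Omega$, \eqref{coarse} with $\tau=1$ and Lemma \ref{Lem:stop} give $\|G_{\hat\lambda}\|_K\lesssim\sum_\lambda\lambda^\beta\xi_\lambda w_\lambda$. By \eqref{xi} and \eqref{w}, this sum has mean $\lesssim n^{-1/2}2^{-(\beta-s/2)\sqrt{\log n}}=o(n^{-1/2})$. Since $\mathbb P(\Omega)\to1$, the claim holds for $\chi\in\HK$.

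In general, Lemma \ref{Lem:weak} with $\alpha=-a$ gives $\E[|\Delta_n(\chi)|\mathbf 1_\Omega]\lesssim\|\chi\|_a$ for all large $n$. The map $\Delta_n$ is linear, so approximating $\chi$ in $\|\cdot\|_a$ by finite sums of eigenfunctions completes the argument.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:sharp}]
(i) We use Assouad's method. Let $m=\lceil n^{s/(2r+s)}\rceil$ and $f_\vartheta=c_1n^{-1/2}\sum_{j\le m}\vartheta_j\phi_j$ for $\vartheta\in\{\pm1\}^m$. Since $\sum_{j\le m}\mu_j^{-2r}\lesssim n$, Assumption \ref{A2} holds for a small constant $c_1\le\sigma/2$. Changing one sign changes the law of $D$ by $2c_1^2/\sigma^2\le\frac12$ in Kullback--Leibler divergence, and hence by at most $\frac12$ in total variation. So for uniformly distributed $\vartheta$, the event $E_j=\{\vartheta_j\langle\tilde f,\phi_j\rangle_\rho\le0\}$ has probability at least $\frac14$. Now
$$
\|\tilde f-f_\vartheta\|_\alpha^2\ge X:=\frac{c_1^2}n\sum_{j\le m}\mu_j^{-2\alpha}\mathbf 1_{E_j},\qquad X\le\bar X:=\frac{c_1^2}n\sum_{j\le m}\mu_j^{-2\alpha}\asymp\mathcal E_n(\alpha)^2 .
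$$
From $\E X\ge\bar X/4$ we get $\mathbb P(X\ge\bar X/8)\ge\frac17$. The same bound then holds for some fixed $\vartheta$.

(ii) On the circle with the uniform distribution, take
$$
K(x,x')=c\sum_{k\in\mathbb Z}(1+|k|)^{-1/s}e^{{\rm i}k(x-x')},
$$
with $c$ chosen so that $K(x,x)=1$. Merging equal nodes, we may assume that the $x_i$ are distinct. For $\alpha\ge1-s/2$,
$$
\|f\|_\alpha^2\gtrsim\sum_{k\ge1}k^{-1}\Big|\sum_ic_ie^{-{\rm i}kx_i}\Big|^2 .
$$
The average of the squared modulus over $J\le k<2J$ tends to $\sum_ic_i^2>0$ as $J\to\infty$. So the series diverges.

(iii) Take $\mathcal X=\{1,2\}$, $K(x,x')=\mathbf 1_{x=x'}$, $\rho_X(\{2\})=1/n$ and no noise. Then $\N(\lambda)\le\min\{2,1/\lambda\}\le2\lambda^{-s}$. The two targets $\pm Rn^{1/2-r}\mathbf 1_{\{2\}}$ satisfy Assumption \ref{A2} and are at distance $2Rn^{-(r-\alpha)}$ in $\|\cdot\|_\alpha$. With probability $(1-1/n)^n\ge\frac14$, the point $2$ is not sampled and both targets produce the same data. For one of them, the error is therefore at least $Rn^{-(r-\alpha)}$ with probability at least $\frac18$.
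\end{proof}

\end{document}
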